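# Global Optima of Truncated Cauchy NMF under Random Extreme Outliers: Rare Parts Collapse to Single Pixels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated Cauchy non-negative matrix factorization (Truncated CauchyNMF) caps the cost of large errors so that extreme outliers cannot influence the learned parts. We ask which parts survive when its objective is minimized globally. We answer this for proportionally large matrices of fixed, known rank with bounded random factors and no dense noise, in which each entry is independently replaced, with probability $p$, by a continuously distributed outlier of diverging magnitude. Exact recovery has a sharp threshold, equal to the smallest density of a factor in any exact NMF of the clean data. We find the optimal value for every $p$ and, barring ties, the limit of the near-optimal factors: each part used by less than a fraction $p$ of the samples becomes a single pixel, and every other part is recovered. For $r$ equally likely clusters with continuously distributed templates, all basis vectors collapse once $p>1/r$. Bounding the reconstruction by the largest observation restores exact recovery for every $p<1$. The untruncated Cauchy loss is also consistent for every $p<1$ when the outliers have subpolynomial size.

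## 1 Introduction

Non-negative matrix factorization (NMF, [1]) represents each sample as a sum of a few non-negative parts. Its factors are often sparse: a part covers only some pixels and occurs in only some samples. Because least squares is sensitive to outliers, the squared error has been replaced by the $L_1$-norm [2], by the Huber function and by correntropy [3].

Guan *et al.* [4] proposed Truncated CauchyNMF, whose loss is logarithmic for moderate errors and constant beyond a threshold. They rank NMF models by the weight given to a large error, and their model ranks first because this weight is zero. Their generalization analysis compares the learned basis with the best basis for the same loss. It does not say whether either basis resembles the parts that produced the data.

In this paper, we ask which parts are kept by a global optimum of Truncated CauchyNMF. The answer depends on sparsity. A basis vector is idle on every sample that does not use it. If it is given one enormous entry, then tiny coefficients let it fit that pixel on all those samples, outliers included, while hardly disturbing the other pixels. The pixel is lost on the samples that do use the part, but truncation caps this cost. The exchange is profitable when the part is rarer than the outliers. Our main task is to prove that, in a random model, no other manipulation of the factors does better.

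We make three contributions.

1. On arbitrary data, a factorization that rejects a fraction $q$ of the entries is not globally optimal if one of its factors has density below $q$.
2. For fixed rank, noiseless inliers and independent extreme outliers (Assumptions A1–A3), we determine the recovery threshold, the optimal value and, barring ties, the limit of every near-optimal factorization.
3. In the same model, the failure disappears if the reconstruction is bounded. For outliers of subpolynomial size, it also disappears if the truncation is removed, which reverses the ranking of the two Cauchy losses in [4].

Section 2 states the main results, and Section 3 treats the two modified models. Section 4 discusses related work, Section 5 gives examples, and Section 6 concludes. The proofs follow as supplementary material.

## 2 Global Optima of Truncated CauchyNMF

Let $V\in\mathbb R_+^{m\times n}$ have one row per pixel and one column per sample. Up to a constant factor, the objective of [4] with scale $\gamma>0$ and truncation parameter $0<\sigma<\infty$ is

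$$F(X)=\sum_{ij}\rho(V_{ij}-X_{ij}),\qquad \rho(x)=\min\Big\{1,\frac{\ln(1+x^2/\gamma^2)}{\ln(1+\sigma)}\Big\}.$$

Let $F_*$ be the infimum of $F(WH)$ over $W\in\mathbb R_+^{m\times r}$ and $H\in\mathbb R_+^{r\times n}$. An entry is *rejected* if its error exceeds $\gamma\sqrt\sigma$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the number of non-zero entries, and $e_i$ for a coordinate vector.

### 2.1 Sparsity Analysis

Our first result needs no assumption on the data.

**Theorem 1.** *Let $W,H\ge0$, and let $\ell_i$ and $\ell'_j$ be the contributions of row $i$ and column $j$ to $F(WH)$. Choose $\mathcal K,\mathcal L\subseteq[r]$, distinct rows $i_k$ $(k\in\mathcal K)$ and distinct columns $j_l$ $(l\in\mathcal L)$. Then*

$$F_*\le F(WH)-\sum_{k\in\mathcal K}\big(\ell_{i_k}-\|H_{k\cdot}\|_0\big)-\sum_{l\in\mathcal L}\big(\ell'_{j_l}-\|W_{\cdot l}\|_0\big)+2|\mathcal K||\mathcal L|.$$

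*In particular, if a global minimizer rejects a fraction $q$ of the entries, then $\|H_{k\cdot}\|_0\ge qn$ and $\|W_{\cdot k}\|_0\ge qm$ for every $k$.*

### 2.2 Recovery Threshold

We now show that this is the only obstruction to recovery in the following model.

- **A1 (clean data).** The rank $r$ is fixed and $m/n\to\alpha\in(0,\infty)$. The clean matrix is $X^0=AB$. The rows $a_i^T$ of $A$ and the columns $b_j$ of $B$ are independent copies of random vectors $a,b\in[0,1]^r$. The support of each of these two laws spans $\mathbb R^r$.
- **A2 (outliers).** Independently of everything else, each entry is an *outlier* with probability $p\in(0,1)$ and an *inlier* otherwise. Inliers have $V_{ij}=X^0_{ij}$. Outliers have $V_{ij}=M\xi_{ij}$, where the $\xi_{ij}$ are independent with a common bounded density on $[1,2]$, and $M=M_n\to\infty$ at any rate.
- **A3 (parameters).** We have $\gamma\sqrt\sigma\le\tau$ for a constant $\tau$. Subject to this, $\gamma$ and $\sigma$ may depend on $n$ and on the data.

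Let $N$ be the number of outliers, so that $F(X^0)=N$ for large $n$.

We do not assume that the clean factorization is unique. Let $\mathcal Q$ be the set of invertible $r\times r$ matrices $Q$ such that $Qb\ge0$ and $Q^{-T}a\ge0$ almost surely. Each such $Q$ gives an exact NMF $X^0=(AQ^{-1})(QB)$, whose $k$-th part has *frequency* and *size*

$$\pi_k(Q)=P\{(Qb)_k>0\},\qquad \omega_k(Q)=P\{(Q^{-T}a)_k>0\}.$$

Define

$$p_c=\inf_{Q\in\mathcal Q}\min_k\min\{\pi_k(Q),\omega_k(Q)\},$$

$$\Delta(Q)=\sum_k\big(p-\pi_k(Q)\big)_++\alpha\sum_k\big(p-\omega_k(Q)\big)_+,\qquad \Delta=\sup_{Q\in\mathcal Q}\Delta(Q).$$

**Theorem 2.** *Under A1–A3, almost surely,*

$$F_*=N-n\Delta+o(n).$$

*If $p<p_c$, then for all large $n$ the clean matrix $X^0$ is the unique minimizer of $F$ among the products $WH$. If $p>p_c$, then $\Delta>0$, and for all large $n$ it is not a minimizer.*

### 2.3 The Learned Parts

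Since $F$ is not coercive, we describe approximate minimizers. A sequence $W,H\ge0$ is *near-optimal* if $F(WH)\le F_*+o(n)$.

**Theorem 3.** *Assume A1–A3, and assume that $p$ differs from every $\pi_k(Q)$ and $\omega_k(Q)$ whenever $\Delta(Q)=\Delta$. Almost surely, every subsequence of every near-optimal sequence has a further subsequence along which the following hold for some $Q\in\mathcal Q$ with $\Delta(Q)=\Delta$.*

*(a) If $\pi_k(Q)>p$, then part $k$ is recovered:*

$$\Big\|\frac{W_{\cdot k}}{\|W_{\cdot k}\|}-\frac{(AQ^{-1})_{\cdot k}}{\|(AQ^{-1})_{\cdot k}\|}\Big\|\to0.$$

*(b) If $\pi_k(Q)<p$, then part $k$ collapses to a pixel $i_k=i_k(n)$, and different parts collapse to different pixels:*

$$\Big\|\frac{W_{\cdot k}}{\|W_{\cdot k}\|}-e_{i_k}\Big\|\to0.$$

*(c) Likewise, the normalized row $H_{k\cdot}$ recovers that of $QB$ if $\omega_k(Q)>p$, and collapses to a single sample if $\omega_k(Q)<p$.*

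*(d) If $p>p_c$, then $\|WH-X^0\|_F/\|V-X^0\|_F\to\infty$.*

***Remark 1.*** By (d), above the threshold the reconstruction is much farther from the clean matrix than the corrupted input is. The proof shows that this error lies in at most $r$ rows and $r$ columns. Outside them, $WH-X^0\to0$ uniformly.

***Remark 2.*** These results concern the objective, and make no claim about where the half-quadratic algorithm of [4] stops. For every $p<1$ and large $n$, $X^0$ remains a strict local minimizer among the products $WH$ (Section E). The good performance of a local algorithm is therefore compatible with Theorem 3.

***Remark 3.*** Lemma 1 of [4] asserts that bounded samples have bounded codes when the basis vectors have unit norm. This fails for the truncated loss. Take $\tau=\gamma\sqrt\sigma$, $v=(0,2\tau,2\tau)^T$ and $W$ proportional to $(L,1,1)^T$. The fit $s(L,1,1)^T$ costs at least $2$ for $s\le\tau$, and at most $1$ for $s=2\tau$. The optimal code thus exceeds $\tau L$, and $L$ is arbitrary.

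## 3 Two Models That Keep the Rare Parts

The collapse requires very large reconstructed entries, and it requires them to be cheap. Removing either condition prevents it.

**Theorem 4.** *Assume A1 and A2, with any $p\in(0,1)$. The following hold almost surely.*

*(a) Under A3, for all large $n$, $X^0$ is the unique minimizer of $F$ among the products $WH$ whose entries are at most $\max_{ij}V_{ij}$.*

*(b) Let $\gamma$ be fixed and $\ln M=o(\ln n)$. Every sequence of global minimizers $W,H\ge0$ of the CauchyNMF objective $\sum_{ij}\ln\big(1+(V-WH)_{ij}^2/\gamma^2\big)$ satisfies $\|WH-X^0\|_F/\|X^0\|_F\to0$.*

***Remark 4.*** In the common setting of Theorems 3(d) and 4(b), the relative error tends to zero without truncation and to infinity with it. Giving smaller weights to large errors therefore does not by itself make the global optimum more robust.

## 4 Related Work

### 4.1 Robust Losses

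Du *et al.* [3] optimized several robust NMF losses by half-quadratic programming, and Xie and Xing [5] used the Cauchy loss for PCA. The robustness arguments in [4] and [5] examine the effect of one residual, through its weight or its influence function. The effect studied here involves a joint change of a basis vector and a positive fraction of its coefficients.

### 4.2 Recovery under Random Corruption

Candès *et al.* [6] proved that a convex program recovers an incoherent low-rank matrix from a small constant fraction of random errors. Ganesh *et al.* [7] extended this to any fraction below one when the errors have random signs. For factorizations with the $L_1$ loss, Fattahi and Sojoudi [8] analyzed the non-negative rank-one landscape, and Gong *et al.* [9] proved local optimality of the true factors in higher rank. These works concern unbounded losses. Theorem 2 gives a sharp condition for global optimality under a truncated loss, in every fixed rank.

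### 4.3 Diverging Factorizations

The closest work concerns ill-posedness. Gillis and Glineur [10] noted that a best low-rank approximation with missing entries need not exist. Kumar *et al.* [11] showed that matrix rigidity is not lower semicontinuous. Tanner *et al.* [12] constructed families of matrices on which robust PCA has diverging components. The device in Theorem 1, a huge entry in one factor paired with tiny entries in the other, comes from these examples.

Those matrices are specially constructed, and the authors of [12] do not claim that the divergence is generic. To our knowledge, its relation to the sparsity of parts, the matching lower bound and the description of all near-optimal factorizations are new. Our uniform estimates count sign patterns of low-rank matrices, following Srebro *et al.* [13].

## 5 Illustrative Examples

### 5.1 Clustering

Suppose that $b$ is a positive multiple of $e_k$, with the class $k$ uniform among $r\ge2$ classes, and that $a$ has a density. Every $Q\in\mathcal Q$ is then non-negative, $\pi_k(Q)=\|Q_{k\cdot}\|_0/r$, and $\omega_k(Q)=1$. Hence

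$$p_c=1/r,\qquad \Delta=(rp-1)_+.$$

For $p>1/r$, the maximizing $Q$ are the scaled permutations, and **all $r$ basis vectors collapse to pixels**. With 40 classes, the threshold is $2.5\%$.

### 5.2 The Role of Non-negativity

Let $r\ge2$, and let all entries of $a$ and $b$ be independent Bernoulli variables with mean $0.9$. Both supports contain all coordinate vectors. Every $Q\in\mathcal Q$ and its inverse are therefore non-negative, so $Q$ is a scaled permutation and $p_c=0.9$.

Without sign constraints, the difference of the first two coordinates of $b$ could serve as a factor, and its frequency is $0.18$. The construction of Theorem 1 also applies to signed factors, so recovery would fail for $p>0.18$. Here non-negativity raises the threshold at least fivefold.

## 6 Conclusion

At fixed rank, with noiseless inliers and independent extreme outliers, the Truncated CauchyNMF objective keeps the parts that are more frequent than the corruption and turns the rarer ones into single pixels. Bounding the reconstruction restores exact recovery at every corruption rate below one. We have not treated dense noise, growing rank or contiguous occlusion.

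## Supplementary Material: Proofs

### A. Proof of Theorem 1

For $L>0$, modify the factors as follows.

- Replace row $i_k$ of $W$ by $Le_k^T$, and column $j_l$ of $H$ by $Le_l$.
- In every other column $j$, replace $H_{kj}$ by $V_{i_kj}/L$ if $k\in\mathcal K$ and $H_{kj}=0$.
- In every other row $i$, replace $W_{il}$ by $V_{ij_l}/L$ if $l\in\mathcal L$ and $W_{il}=0$.

Outside the chosen rows and columns, the new product tends to $WH$ as $L\to\infty$. Its loss there tends to at most $F(WH)-\sum\ell_{i_k}-\sum\ell'_{j_l}+|\mathcal K||\mathcal L|$.

Apart from the $|\mathcal K||\mathcal L|$ crossing entries, row $i_k$ is fitted exactly wherever $H_{kj}$ was zero, and column $j_l$ wherever $W_{il}$ was zero. Every remaining entry costs at most $1$, which proves the inequality.

If $qmn$ entries are rejected, then some row has $\ell_i\ge qn$. Taking $\mathcal K=\{k\}$ and $\mathcal L=\emptyset$ gives the claim for $H$. The claim for $W$ is symmetric. ∎

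### B. Uniform Estimates

Put $u_{ij}=\xi_{ij}$ for an outlier and $u_{ij}=0$ for an inlier. Positive constants $c,C$ may change from line to line.

We use Warren's bound in the form of Pollack and Roy [14], [15]: $s$ polynomials of degree at most two in $d$ real variables realize at most $(C(1+s/d))^d$ sign vectors in $\{-,0,+\}^s$, where $C$ is absolute.

**Lemma 1.** *Almost surely, the following statements and their transposes hold.*

*(R1) For every $K$ and every sequence $I=I_n$ of $K$-tuples of distinct rows, the empirical law of $(b_j,u_{Ij})$, $j\le n$, converges weakly to its law under the model.*

*(R2) For every $\epsilon>0$ there are $\delta\in(0,1)$ and $K_0$ such that the following hold for large $n$. For every $X$ of rank at most $r$, any $K\ge K_0$ rows contain at most $\epsilon Kn$ outliers with $|V_{ij}-X_{ij}|\le\delta M$. For every $z\in\mathbb R^r$, any single row contains at most $\epsilon n$ outliers with $|u_{ij}-z^Tb_j|\le\delta$.*

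*(R3) Uniformly over $t>0$ and $X$ of rank at most $r$, the number of inliers with $|X_{ij}-X^0_{ij}|>t$ equals $1-p$ times the number of all such entries, up to $o(n^2)$.*

*Proof.* In each case we obtain summable failure probabilities and apply the Borel–Cantelli lemma.

For (R1), apply Hoeffding's inequality to each member of a countable convergence-determining family of bounded continuous functions. Then take a union bound over the at most $m^K$ tuples.

For (R2), fix $K$ rows and compare each $X_{ij}/M$ with a grid of mesh $\delta$ on $[0,3]$. These entries are quadratic in $r(K+n)$ variables, so there are at most $(CK/\delta)^{r(K+n)}$ outcomes. Given an outcome, $|V_{ij}-X_{ij}|\le\delta M$ forces $\xi_{ij}$ into a prescribed interval of length $3\delta$. This has probability at most $\epsilon/2$ when $\delta$ is small. By Hoeffding's inequality and $K\le m=O(n)$, the failure probability is at most

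$$\sum_{K=K_0}^m\exp\big(K\ln m+Cn\ln(CK/\delta)-\epsilon^2Kn/2\big).$$

This is summable in $n$ for large $K_0$. For the second assertion, condition on $B$ and argue in the same way. The numbers $z^Tb_j$ have only polynomially many grid patterns.

For (R3), condition on $X^0$. There are $e^{O(n\ln n)}$ possible sets $\{(i,j):|X_{ij}-X^0_{ij}|>t\}$. For each of them, a deviation of $n^{7/4}$ has probability at most $2e^{-cn^{3/2}}$. ∎

From now on we fix a realization satisfying Lemma 1.

Choose $r$ linearly independent points in the support of $b$, and surround them by small open balls. The balls can be taken so small that two properties hold. Any $r$ points, one from each ball, have determinant bounded away from zero. Also, for every $z$, one of the balls satisfies $|z^Ty|\ge c\|z\|$ at all its points $y$. By (R1), for large $n$:

> **(P)** For any set of at most $r+1$ rows and any of the balls, at least $cn$ columns $j$ have $b_j$ in that ball and are inliers in all those rows.

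Choose balls for $a$ in the same way. The transpose of (P) holds for them.

### C. Reduction to a Bounded Number of Rows and Columns

Write $w_i^T$ for the rows of $W$, $h_j$ for the columns of $H$, and $X=WH$. We say that $X\to X^0$ *in measure* if, for each $t>0$, only $o(n^2)$ entries differ by more than $t$.

**Lemma 2.** *Let $W,H\ge0$ and $X\to X^0$ in measure. Pass to a suitable subsequence, and rescale the columns of $W$ and the rows of $H$ by reciprocal positive factors. Then there are $Q\in\mathcal Q$, $\eta_n\to0$ and $c>0$ with the following properties.*

*(i) All but $o(n)$ rows satisfy $\|w_i-Q^{-T}a_i\|\le\eta_n$, and all but $o(n)$ columns satisfy $\|h_j-Qb_j\|\le\eta_n$. We call these rows and columns good.*

*(ii) For every row $i$ and every $z\in\mathbb R^r$, at least $cn$ good columns $j$ are inliers in row $i$ and satisfy $|z^Th_j|\ge c\|z\|$. The transposed statement also holds.*

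*Proof.* Choose $\eta\to0$ such that at most $\eta^2n^2$ entries are *exceptional*, meaning $|X_{ij}-X^0_{ij}|>\eta$. Pick one row at random for each ball of $a$, and one column for each ball of $b$. Call the resulting sets $I_0$ and $J_0$. By (P), with probability $1-O(\eta)$ the block $I_0\times J_0$ has no exceptional entry, and each chosen row and column has at most $\eta n$ of them. Fix such a choice.

The matrix $X_{I_0J_0}=W_{I_0}H_{J_0}$ is bounded, and its determinant is bounded away from zero. Rescale so that $W_{I_0}$ has unit columns. Non-negativity gives $H_{kj}\le\|X_{I_0j}\|$, so $H_{J_0}$ is bounded. Both matrices therefore have bounded inverses.

Put $Q_n=W_{I_0}^{-1}A_{I_0}$, and pass to a subsequence on which it converges to an invertible $Q$. If column $j$ has no exceptional entry in $I_0$, then

$$h_j=W_{I_0}^{-1}X_{I_0j}=Qb_j+o(1).$$

In particular, $H_{J_0}=QB_{J_0}+o(1)$. If row $i$ has no exceptional entry in $J_0$, then

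$$w_i^T=X_{iJ_0}H_{J_0}^{-1}=a_i^TQ^{-1}+o(1).$$

This proves (i). Since $W,H\ge0$, (R1) implies $Q\in\mathcal Q$. Finally, (ii) follows from (P) and the choice of the balls, after discarding the columns that are not good. ∎

Whenever Lemma 2 has been applied, we rename $Q^{-T}a_i$ and $Qb_j$ as $a_i$ and $b_j$, and abbreviate $\pi_k(Q),\omega_k(Q)$ to $\pi_k,\omega_k$. These numbers are positive by A1. The renaming preserves $X^0$, Lemma 1 and (P).

Call a row *large* if $\|w_i\|>M^{1/3}$, and a column *large* if $\|h_j\|>M^{1/3}$. Let $I$ and $J$ be the sets of large rows and columns. The entries outside them form the *core*.

An entry is *matched* if $|V_{ij}-X_{ij}|<\tau$. By A3 and the concavity of the logarithm,

$$\rho(x)\ge\min\{1,x^2/\tau^2\},$$

so every unmatched entry costs $1$. No outlier in the core is matched, because $X_{ij}\le M^{2/3}$ there.

**Lemma 3.** *Let $W,H\ge0$ and $F(X)\le N+o(n)$. Then Lemma 2 applies, $|I|+|J|=O(1)$, and*

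$$F(X)-N=E_I+E_J+\Lambda+O(1).\tag{1}$$

*Here $E_I$ is the loss in the large rows minus their number of outliers, $E_J$ is the same for the large columns, and $\Lambda\ge0$ is the loss on the inliers of the core.*

*Proof.* The total inlier loss is at most the number of matched outliers plus $o(n)$. By (R2), this is $o(n^2)$. Hence (R3) gives $X\to X^0$ in measure.

By Lemma 2(ii) with $z=w_i$, each large row has at least $cn$ unmatched inliers in good columns. The same holds for large columns in good rows, and these sets of entries are disjoint. Every matched outlier lies in a large row or column. Thus (R2) gives

$$c(|I|+|J|)n\le\epsilon(|I|n+|J|m)+K_0(m+n)+o(n).$$

For small $\epsilon$, this bounds $|I|+|J|$. Identity (1) follows, since only the entries of $I\times J$ are counted twice. ∎

### D. The Gain from the Large Rows

The entries of the large rows may diverge at many different rates. We handle all these rates at once by taking limits of subspaces.

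Pass to a subsequence on which $|I|$ is constant, and identify $I$ with a fixed index set. Put $U=W_I/M$. We may assume that all entries of $W_I$ and $U$ converge in $[0,\infty]$. By compactness of the Grassmannian, we may also assume that, for each $T\subseteq I$, the subspace

$$\{(U_Th,h):h\in\mathbb R^r\}\subseteq\mathbb R^{T\sqcup[r]}$$

converges to an $r$-dimensional subspace $\mathcal C_T$. Write $\mathcal C=\mathcal C_I$. The projection of $\mathcal C$ onto $T\sqcup[r]$ is contained in $\mathcal C_T$.

For $Z\subseteq I\sqcup[r]$, let $\operatorname{rk}Z$ be the dimension of the projection of $\mathcal C$ onto $Z$. A *basis* is a set of $r$ coordinates of rank $r$. A coordinate belongs to no basis exactly when it vanishes on $\mathcal C$.

Next we couple the columns with their limit. By (R1), Lemma 2(i) and Skorokhod's representation theorem, there are random indices $j_n$ on an auxiliary probability space, each uniform on $[n]$, such that

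$$(h_{j_n},u_{Ij_n})\to(b,u)\quad\text{almost surely},$$

where $(b,u)$ has its model law. Any fixed number of further rows may be included in this coupling. Probabilities below refer to the auxiliary space, on which the subspaces $\mathcal C_T$ are fixed.

Define the following sets.

- $S\subseteq[r]$ is the support of $b$, and $S^c=[r]\setminus S$.
- $O\subseteq I$ is the support of $u$. For large $n$, it is the set of large rows with an outlier in column $j_n$.
- $T_n\subseteq I$ is the set of large rows matched in column $j_n$.
- $\mathcal K=\{k:\pi_k<p\}$.

**Lemma 4.** *In the setting of Lemma 3:*

*(i) $\liminf E_I/n\ge-\sum_k(p-\pi_k)_+$.*

*(ii) If $I\ne\emptyset$ and $U$ is bounded, then $\liminf E_I/n>0$.*

*(iii) Suppose that $E_I/n$ converges to the bound in (i) and that no $\pi_k$ equals $p$. Then $|I|=|\mathcal K|$, and the coordinates in $\mathcal K$ vanish on $\mathcal C$. Along a further subsequence, almost surely $|T_n|=|\mathcal K\setminus S|$ for large $n$.*

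*Proof.* We first show that, almost surely, every $T$ that equals $T_n$ infinitely often satisfies

$$\mathcal C_T\supseteq\mathbb R^{(O\cap T)\sqcup S}.\tag{2}$$

Along those $n$, we have $U_Th_{j_n}\to u_T$, so $(u_T,b)\in\mathcal C_T$. Given $b$ and $O$, the vector $u_{O\cap T}$ has a density. Its values compatible with $(u_T,b)\in\mathcal C_T$ form an affine set, which is either null or the whole space. Hence, almost surely, $\mathcal C_T\supseteq\mathbb R^{O\cap T}$.

For $k\in S$, non-negativity gives

$$0\le U_{Tk}\le U_Th_{j_n}/H_{kj_n}\to u_T/b_k.$$

Thus $(U_{Tk},e_k)$ converges to a vector of $\mathcal C_T$ whose first block is supported on $O\cap T$. Subtracting that block proves (2).

Now take $n$ large, write $T=T_n$, and put

$$D=I\setminus(O\cup T),\qquad Z'=(T\setminus O)\sqcup S^c,\qquad Z=Z'\cup D.$$

The set $D$ consists of the unmatched inliers, and $Z=(I\setminus O)\sqcup S^c$ does not depend on $n$. By (2), the projection of $\mathcal C_T$ onto $Z'$ has dimension $r-|O\cap T|-|S|$. It contains the projection of $\mathcal C$, so

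$$\operatorname{rk}Z'\le|S^c|-|O\cap T|.\tag{3}$$

Let $x_n$ be the contribution of column $j_n$ to $E_I$. It is bounded, and $\mathbb Ex_n=E_I/n$. For every basis $\mathcal B$,

$$\begin{aligned}x_n&\ge|D|-|O\cap T|\\&\ge|D|+\operatorname{rk}Z'-|S^c|\\&\ge\operatorname{rk}Z-|S^c|\\&\ge|Z\cap\mathcal B|-|S^c|.\end{aligned}\tag{4}$$

Since $|\mathcal B\cap I|=|[r]\setminus\mathcal B|$, the last expression has expectation

$$(1-p)|\mathcal B\cap I|-\sum_{k\in[r]\setminus\mathcal B}(1-\pi_k)=-\sum_{k\in[r]\setminus\mathcal B}(p-\pi_k).\tag{5}$$

Fatou's lemma now proves (i).

Every $i\in I$ has some $k$ with $W_{ik}\to\infty$. On the event $\{i\notin O,\ k\in S\}$, the row $i$ is eventually unmatched. Therefore

$$P\{i\in D\text{ for all large }n\}>0.\tag{6}$$

If $U$ is bounded, then $[r]$ is a basis, and (3) forces $O\cap T=\emptyset$. Hence $x_n\ge|D|$, and (6) proves (ii).

In case (iii), formula (5) forces $[r]\setminus\mathcal B=\mathcal K$ for every basis. So the coordinates in $\mathcal K$ vanish on $\mathcal C$.

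The difference between the two ends of (4) is bounded and eventually non-negative, and its mean tends to zero. Along a further subsequence it tends to zero almost surely. The four integer expressions in (4) are then eventually equal, for every basis.

For each $i\in I$, the event $I\setminus O=\{i\}$ has positive probability. On this event, $|Z\cap\mathcal B|$ is the same for all bases, so $i$ lies in every basis or in none. If it lies in none, then $\operatorname{rk}Z\le\operatorname{rk}Z'+|D|-1$ whenever $i\in D$. By (6), this contradicts equality in (4).

The only basis is therefore $I\sqcup([r]\setminus\mathcal K)$, and $|I|=|\mathcal K|$. Equality in (4) now reads

$$|I\setminus O|-|T|=|I\setminus O|-|\mathcal K\setminus S|,$$

which completes the proof. ∎

The transposed lemma applies to $E_J/m$, with $\omega_k$ in place of $\pi_k$.

### E. Proof of Theorem 2

Fix $Q\in\mathcal Q$. Apply Theorem 1 to $(AQ^{-1},QB)$ with $\mathcal K=\{k:\pi_k(Q)<p\}$ and $\mathcal L=\{k:\omega_k(Q)<p\}$, using fixed rows and columns. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely

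$$F_*\le N-n\Delta(Q)+o(n).$$

Taking a sequence of $Q$ with $\Delta(Q)\to\Delta$ gives the upper bound.

Conversely, choose $W,H$ with $F(WH)\le F_*+1\le N+1$. By (1) and Lemma 4(i), every subsequence has a further subsequence on which

$$\liminf\frac{F(WH)-N}{n}\ge-\Delta(Q)\ge-\Delta.$$

This proves the formula for $F_*$, and with it the assertion for $p>p_c$.

The same computation shows that, for any near-optimal sequence, along these subsequences

$$\Delta(Q)=\Delta,\qquad\Lambda=o(n),\tag{7}$$

and that $E_I/n$ and $E_J/m$ converge to their lower bounds.

Now let $p<p_c$, so that $\Delta=0$. Suppose that for infinitely many $n$ some product $X\ne X^0$ has $F(X)\le N$. These products are near-optimal, and Lemma 4(iii) gives $I=J=\emptyset$ along a subsequence. Then $F(X)=N+\Lambda$ exactly. Hence $\Lambda=0$, and $X=X^0$ on all inliers.

Agreement on the inliers determines every entry $(i,j)$. By the transpose of (P), choose a set $I_0$ of $r$ rows, one for each ball, that are inliers in column $j$. By (P), choose a set $J_0$ of $r$ columns, one for each ball, that are inliers in all rows of $I_0\cup\{i\}$. The block $X_{I_0J_0}=X^0_{I_0J_0}$ is invertible and $X$ has rank at most $r$. Therefore

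$$X_{ij}=X_{iJ_0}X_{I_0J_0}^{-1}X_{I_0j}=X^0_{ij},$$

a contradiction. ∎

The last paragraph holds for every $p<1$. Since no outlier is matched near $X^0$, it also proves the local minimality stated in Remark 2.

### F. Proof of Theorem 3

Work along a subsequence on which (7) holds and Lemma 4(iii) applies.

*Step 1: the core.* Apply Lemma 2(ii) with $z=w_i-a_i$. On at least $cn$ inliers of row $i$ in good columns,

$$|X_{ij}-X^0_{ij}|\ge c\|w_i-a_i\|-o(1).$$

Since $\Lambda=o(n)$, it follows that

$$\max_{i\notin I}\|w_i-a_i\|\to0.\tag{8}$$

The same holds for the columns outside $J$, which proves Remark 1.

By (P) and (7), we can choose a set $I_0$ of $r$ good rows, one for each ball, each contributing $o(1)$ to $\Lambda$. We include these rows in the coupling of Section D.

Put $R_n=W_{I_0}^{-1}A_{I_0}$. Let $J_1$ be the set of columns outside $J$ that are inliers in all rows of $I_0$. The bound $\rho(x)\ge\min\{1,x^2/\tau^2\}$ and the boundedness of $W_{I_0}^{-1}$ give

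$$\sum_{j\in J_1}\|h_j-R_nb_j\|^2=o(1).\tag{9}$$

*Step 2: assigning pixels to parts.* The coordinates in $\mathcal K$ vanish on $\mathcal C$. Hence $\|Uz_n\|\to\infty$ for all unit vectors $z_n$ supported on $\mathcal K$. Consequently, any $s$ columns of $U$ indexed by $\mathcal K$ have divergent entries in at least $s$ rows. Otherwise a unit combination of them would vanish on those rows and stay bounded.

Hall's theorem gives a bijection $k\mapsto i_k$ from $\mathcal K$ to $I$ with $U_{i_kk}\to\infty$. Among such bijections, choose one that maximizes $\prod_kU_{i_kk}$. Pass to a subsequence on which this choice is constant.

If $k\in S$, row $i_k$ is eventually unmatched. Lemma 4(iii) therefore shows that, almost surely for large $n$,

$$T_n=\{i_k:k\in\mathcal K\setminus S\}.\tag{10}$$

It follows that, for $l\in\mathcal K$ and $k\in[r]$,

$$P\{k\in S,\ l\notin S\}>0\quad\Longrightarrow\quad W_{i_lk}=O(1).\tag{11}$$

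Indeed, with positive probability this event occurs together with $i_l\notin O$. Row $i_l$ is then a matched inlier, so $W_{i_lk}H_{kj_n}\le r+\tau$, while $H_{kj_n}\to b_k>0$.

If $k\notin\mathcal K$, then $\pi_k>\pi_l$ for all $l\in\mathcal K$, so (11) bounds column $k$ on all large rows. Together with (8) and $\|A_{\cdot k}\|\ge c\sqrt n$, this proves (a).

*Step 3: one pixel dominates the other large rows.* We claim that, for distinct $k,l\in\mathcal K$,

$$W_{i_lk}=o(W_{i_kk}).\tag{12}$$

Fix a value $S_0$ of $S$ that has positive probability and omits $l$. If $k\in S_0$, then (11) proves the claim.

Otherwise, put $G=\mathcal K\setminus S_0$ and $T=\{i_g:g\in G\}$, so that $k,l\in G$. By (11), the columns of $U_T$ outside $G$ tend to zero. Normalize each column of the square matrix $U_{TG}$ to have sum one, and let $Y$ be any subsequential limit.

For $i\in T$, consider the event $\{S=S_0,\ O=\{i\}\}$. On it, (10) gives $U_{TG}(h_{j_n})_G\to u_ie_i$. Thus $e_i$ is a non-negative combination of the columns of $Y$. Since these columns are non-negative with sum one, $e_i$ is one of them. This holds for every $i\in T$, so $Y$ is a permutation matrix.

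The ones of $Y$ occur at divergent entries of $U$. If they did not lie at the positions $(i_g,g)$, using them would eventually increase the product in Step 2. They therefore lie at these positions, which proves (12).

*Step 4: that pixel dominates the core.* Fix $k\in\mathcal K$. Consider the event that $k\notin S$, that $O=\{i_k\}$, and that the rows of $I_0$ carry inliers. It has positive probability.

On this event, $U_{i_kl}H_{lj_n}\to0$ for every $l\ne k$. For $l\in S$ or $l\notin\mathcal K$, this follows from (11). For any other $l$, row $i_l$ is a matched inlier, so $U_{i_ll}H_{lj_n}\to0$ and (12) applies. Since row $i_k$ is matched,

$$U_{i_kk}H_{kj_n}-u_{i_kj_n}\to0.$$

On the same event, (9) gives $\sqrt n\,\|h_{j_n}-R_nb_{j_n}\|\to0$ in probability. If $U_{i_kk}=O(\sqrt n)$ along a subsequence, then

$$u_{i_kj}=U_{i_kk}(R_nb_j)_k+o(1)$$

for at least $cn$ outliers in row $i_k$. This contradicts the second assertion of (R2). Hence

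$$W_{i_kk}/(M\sqrt n)\to\infty.\tag{13}$$

Statements (8), (12) and (13) prove (b), and transposition proves (c).

If $p>p_c$, then $\Delta(Q)>0$, and by symmetry we may assume that some $k$ lies in $\mathcal K$. At least $cn$ columns have $H_{kj}\ge c$, so (13) gives $\|X\|_F/(Mn)\to\infty$. Both $\|X^0\|_F$ and $\|V-X^0\|_F$ are $O(Mn)$, which proves (d). ∎

### G. Proof of Theorem 4

*Part (a).* The matrix $X^0$ is feasible for large $n$. Let $X$ be feasible with $F(X)\le N$. Lemma 3 applies. Since $X_{ij}\le2M$, Lemma 2(ii) shows that all $w_i$ and $h_j$ have norm $O(M)$. By (1) and Lemma 4(ii), $I=J=\emptyset$. The argument ending Section E then gives $X=X^0$.

*Part (b).* Put $f(x)=\ln(1+x^2/\gamma^2)$, and let $X=WH$ be a global minimizer. We first show that $X\to X^0$ in measure.

Let $\bar X$ be obtained by clipping $X$ at $2M$ and rounding down to multiples of $1/n$. Clipping cannot increase the objective, and rounding changes it by $O(n)$. By Warren's bound, there are $e^{O(n\ln n)}$ possible matrices $\bar X$.

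Conditionally on $X^0$, the differences $f(V_{ij}-\bar X_{ij})-f(V_{ij}-X^0_{ij})$ for a fixed $\bar X$ are independent and of size $O(\ln M)$. By Hoeffding's inequality and a union bound, almost surely their sum is within $o(n^2)$ of its mean, uniformly in $\bar X$. For the minimizer, the sum is at most $O(n)$. Therefore $\sum_{ij}\phi_{ij}(\bar X_{ij})\le o(n^2)$, where

$$\phi_{ij}(x)=(1-p)f(x-X^0_{ij})+p\,\mathbb E\big[f(M\xi-x)-f(M\xi-X^0_{ij})\big].$$

The expectation is at least $-o(1)$ for $0\le x\le\sqrt M$, because $|f'(y)|\le2/|y|$. It is at least $-C$ for every $x$, because a bounded density implies $\inf_y\mathbb E\ln|\xi-y|>-\infty$. For $x>\sqrt M$, the first term tends to infinity. Thus, uniformly,

$$\phi_{ij}(x)\ge\tfrac12(1-p)f(x-X^0_{ij})-o(1),$$

and convergence in measure follows.

Now apply Lemma 2. The inliers of row $i$ cost at least

$$cn\,f\big((c\|w_i\|-r)_+\big).\tag{14}$$

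A zero row costs $O(n)$ on its inliers and $f(V_{ij})$ on each outlier. Replacing rows of $W$ by zero cannot lower the objective. We use this fact three times.

First, a zero row costs $O(n\ln M)$ in total. By (14), $\|w_i\|\le M^C$ for every $i$. The same holds for every $h_j$.

Second, suppose that there are $K\ge K_0$ large rows. By (14), their inliers cost at least $cKn\ln M$. An outlier with $|V_{ij}-X_{ij}|>\delta M$ costs at least $f(V_{ij})-2\ln(2/\delta)$. By (R2), these rows therefore save at most

$$\epsilon Knf(2M)+2Kn\ln(2/\delta)$$

on their outliers, compared with zero rows. For small $\epsilon$ and large $n$, zero rows would be better. Hence there are $O(1)$ large rows, and likewise $O(1)$ large columns.

Third, consider a row that is not large. It saves $o(1)$ on each outlier of the core, and $O(\ln M)=o(n)$ in total on the large columns. So (14) is $O(n)$, and $\|w_i\|=O(1)$. The same holds for the columns that are not large.

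The core entries are thus bounded and converge in measure, so they contribute $o(n^2)$ to $\|X-X^0\|_F^2$. The remaining $O(n)$ entries have size at most $M^{C}=n^{o(1)}$, so they also contribute $o(n^2)$. Finally, $\|X^0\|_F\ge cn$. Every subsequence has a further subsequence on which these estimates hold, which proves the claim. ∎
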